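\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\Spp}{\mathbb{S}^{p\times p}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tp}{^\top}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumpt}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{A Short Convergence Proof for a Penalty-free Infeasible Method over the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential linearized proximal gradient method (SLPG) of Xiao, Liu and Yuan minimizes a nonsmooth composite function under orthogonality constraints without keeping its iterates feasible. Its convergence theorem was derived from six lemmas and Berge's maximum theorem. We derive it from one elementary lemma, with the same hypotheses, stepsizes and inexactness rule. The idea is to test the proximal optimality condition against the tangential component of the step. This eliminates the multiplier, and the resulting identity gives both the bound on the step and the decrease of the objective. The statement of the theorem needs one correction: its two complexity constants must grow with the number $p$ of columns. Our bounds hold for every $p$ and imply the printed ones for $p\le16$. An example shows that both printed bounds fail for large $p$, and that our dependence on $p$ has the optimal order.
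\end{abstract}

\section{Introduction}

\subsection{Problem description}
This note concerns the problem
\begin{equation}\tag{COS}\label{COS}
\min_{X\in\Rnp}\ F(X):=f(X)+r(X)\qquad\text{s.t.}\quad X\tp X=I_p,
\end{equation}
whose feasible set is the Stiefel manifold. Sparse principal component analysis is a typical instance. We keep the standing hypotheses of \cite{XLY}.

\begin{assumpt}[blanket assumption]\label{A1}
On $\Rnp$, the function $f$ has a locally Lipschitz gradient, and $r$ is a Lipschitz convex function.
\end{assumpt}

\subsection{Existing methods}
The method ManPG of Chen et al.\ \cite{CMSZ} takes a proximal gradient step within a tangent space and then retracts to the manifold. Xiao, Liu and Yuan \cite{XLY} relax both operations. Their method SLPG solves the tangential subproblem inexactly and replaces the retraction by one Newton--Schulz step \cite[Chapter 8]{Higham}. Their main result \cite[Theorem 1]{XLY} asserts that the iterates $X_k$ have accumulation points, that these are stationary, and that
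\begin{equation}\label{printed}
\min_{0\le i\le k}\frac{\norm{Y_i-X_i}}{\eta_i}\le\sqrt{\frac{26(L_f+L_r)+6}{(k+1)\tilde\eta}},
\qquad
\min_{0\le i\le k}\norm{X_i\tp X_i-I_p}\le\frac{52}{3(k+1)}.
\end{equation}
Here $Y_i$ is the result of the tangential step, $\eta_i$ is the stepsize, and the constants are recalled in Section \ref{sec:conv}. All our comments refer to the arXiv text of March 2021; we have not examined the journal version.

Landing methods \cite{AP,GVAA} also avoid retractions, by combining mutually orthogonal tangential and normal directions at infeasible points. Cui et al.\ \cite{CHGG} extend them to \eqref{COS}, and correct an inexact proximal direction by an approximate tangential projection. Xie and Li \cite{XL} treat more general constraints. Their Lemma 1 bounds the inexact step, using a global Lipschitz constant of the nonsmooth term. Su and Huang \cite{SH} study a single Newton--Schulz step for smooth objectives. The proximal methods of \cite{CHGG,XL} rely on a line search for a merit function, so their theorems do not cover the iteration of \cite{XLY}. We know of no independent proof of the theorem for SLPG.

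\subsection{Motivation}
The proof in \cite{XLY} treats $Y_k$ as a minimizer. It builds an auxiliary constrained problem that $Y_k$ solves exactly, and compares model values at three points. A separate argument by contradiction then bounds the step. Finally, a merit function is shown to decrease, and Berge's maximum theorem is invoked to pass to the limit in the subproblem.

It is easier to treat $Y_k$ as the solution of an equation. The multiplier enters the optimality condition only through a normal vector, however inaccurate that multiplier may be. It therefore disappears when we take the inner product with the tangential component of the step. The remaining normal component is precisely what the stopping rule of the inner solver controls.

\subsection{Contributions}
We prove the convergence theorem from a single lemma. The identity \eqref{key} replaces the auxiliary problem, the comparison of model values and the argument by contradiction. Stationarity follows by taking a limit in the optimality condition, so the maximum theorem is not needed. The proof also verifies that each local Lipschitz constant is used only on the set where it is valid.

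Some ingredients are retained from \cite{XLY}, and we prove them where they occur. These are the two Gram matrix expansions of Lemmas 1 and 2 there, and the Lipschitz estimate for the normal step. Our point $X+N$ is an orthogonal counterpart of the comparison point in \cite[Lemma 3]{XLY}, and our summation does the bookkeeping of the merit function.

We do not prove \eqref{printed} for all $p$, because it is false. Its derivation in \cite{XLY} bounds the Frobenius norm of $X_k$ by $\sqrt5/2$. That bound is valid for the spectral norm, whereas the Frobenius norm is close to $\sqrt p$. Theorem \ref{main} gives the same rates for every $p$, with the missing factor $\sqrt p$ included. Proposition \ref{sharp}, which is not used in the proof, shows that this factor is necessary.

\subsection{Notations and Organization}
We write $\inner{\cdot,\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm, and $\norm{\cdot}_2$ for the spectral norm. The space of symmetric $p\times p$ matrices is $\Spp$, and $\Phi(M):=(M+M\tp)/2$. The feasibility violation is $v(X):=\norm{X\tp X-I_p}$, and $\Omega_s:=\{X\in\Rnp: v(X)\le s\}$.

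Section \ref{sec:alg} recalls the method, Section \ref{sec:conv} contains the whole convergence proof, and Section \ref{sec:ex} gives the example.

\section{Algorithm Description}\label{sec:alg}

\subsection{Preliminary}
We use three textbook properties of the subdifferential of a finite convex function \cite[Sections 23 and 24]{Rock}. It is nonempty at every point, its graph is closed, and it is monotone: $\inner{W-W',Y-Y'}\ge0$ whenever $W\in\partial r(Y)$ and $W'\in\partial r(Y')$.

\begin{defin}[\cite{CMSZ,XLY}]\label{def:stat}
A matrix $X$ is a first-order stationary point of \eqref{COS} if $X\tp X=I_p$ and $G=X\Phi(X\tp G)$ for some $G\in\nabla f(X)+\partial r(X)$.
\end{defin}

\subsection{Algorithm}
Fix $c>0$. Given $X_k$ and a stepsize $\eta_k>0$, the \emph{tangential step} of SLPG produces a multiplier $\Lambda_k\in\Spp$ and the point
\[
Y_k=\mathop{\arg\min}_{Y\in\Rnp}\ \inner{\nabla f(X_k)-X_k\Lambda_k,Y}+r(Y)+\frac1{2\eta_k}\norm{Y-X_k}^2,
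\]
in such a way that $D_k:=Y_k-X_k$ obeys the stopping rule \cite[Condition 1]{XLY}
\begin{equation}\label{cond}
\norm{\Phi(D_k\tp X_k)}\le c\,\eta_k\,v(X_k).
\end{equation}
In \cite{XLY} the multiplier comes from a fixed point iteration; for us its origin is irrelevant. The optimality condition for $Y_k$ reads
\begin{equation}\label{opt}
G_k+D_k/\eta_k=X_k\Lambda_k,\qquad\text{where } G_k=\nabla f(X_k)+W_k,\quad W_k\in\partial r(Y_k).
\end{equation}
The \emph{normal step} is
\begin{equation}\label{normal}
X_{k+1}=Y_k\left(\tfrac32I_p-\tfrac12Y_k\tp Y_k\right).
\end{equation}
As in \cite[Theorem 1]{XLY}, we consider an infinite run without final orthonormalization. We abbreviate $v_k:=v(X_k)$ and $d_k:=\norm{D_k}$.

\section{Global Convergence of SLPG}\label{sec:conv}

Let $L_f$, $L_{f'}$ and $L_r$ be the Lipschitz constants of $f$, $\nabla f$ and $r$ on the compact set $\Omega_{1/2}$, and put $L:=L_f+L_r$. At an interior point of $\Omega_{1/2}$, the gradient of $f$ has norm at most $L_f$ and every subgradient of $r$ has norm at most $L_r$. The remaining hypotheses of \cite[Theorem 1]{XLY} are as follows.

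\begin{assumpt}\label{A2}
We have $v_0\le\tau$ and $\eta_k\in[\tilde\eta/2,\tilde\eta]$ for all $k$, where
\[
\tau=\frac1{4(1+c)^2},\qquad
\tilde\eta=\min\left\{\frac1{6(1+c)(L+c+1)},\ \frac1{2L_{f'}+8L+3}\right\}.
\]
\end{assumpt}

These values give at once
\begin{equation}\label{consts}
\tau\le\tfrac14,\qquad 2c\tau\le1,\qquad 2c\tilde\eta(L+1)\le\tfrac13,\qquad \tilde\eta^2(L+1)^2\le\tfrac{\tau}{9}\le\tfrac1{36}.
\end{equation}

\subsection{One-step properties of the iterate sequences}

\begin{lem}\label{step}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $v_k\le\tau$. Then
\begin{gather}
v_{k+1}\le\tfrac12(v_k+d_k^2)\le\tau,\label{feas}\\
F(X_{k+1})-F(X_k)\le-\left(\frac1{\eta_k}-\frac{L_{f'}}2-L\right)d_k^2+\left(L+\frac13\right)v_k.\label{desc}
\end{gather}
\end{lem}

\begin{proof}
We drop the index $k$. Write $D=T+N$, where $N=XS$ is the orthogonal projection of $D$ onto the subspace $\{XS:S\in\Spp\}$. Then $T$ is orthogonal to this subspace, that is, $\Phi(T\tp X)=0$. The inner product of \eqref{opt} with $T$ is therefore
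\begin{equation}\label{key}
\inner{G,T}=-\norm T^2/\eta.
\end{equation}

\emph{Length of the step.} The singular values of $X$ exceed $\frac12$, so $\norm S\le2\norm N$. Since $\norm N^2=\inner{D,XS}=\inner{\Phi(D\tp X),S}$, the rule \eqref{cond} and \eqref{consts} give
\begin{equation}\label{N}
\norm N\le2c\eta v\le\eta.
\end{equation}
Let $U=N$, or $U=tD$ with $0\le t\le1$. In both cases $\norm{\Phi(U\tp X)}\le c\eta v\le v/6$. Expanding $(X+U)\tp(X+U)$ and using \eqref{consts}, we get
\begin{equation}\label{gram}
v(X+U)\le\tfrac43v+\norm U^2\le\tfrac38\qquad\text{whenever }\norm U\le\eta(L+1).
\end{equation}
In particular $X+N$ is interior to $\Omega_{1/2}$. Choose $W'\in\partial r(X+N)$. As $Y-(X+N)=T$, the identity \eqref{key} and monotonicity yield
\[
\norm T^2/\eta\le-\inner{\nabla f(X)+W',T}\le L\norm T.
\]
Hence $d\le\norm T+\norm N\le\eta(L+1)$. By \eqref{gram}, the whole segment $[X,Y]$ lies in $\Omega_{3/8}$, and so $\norm G\le L$.

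\emph{Tangential step.} The Lipschitz continuity of $\nabla f$ on this segment and the convexity of $r$ give $F(Y)-F(X)\le\inner{G,D}+\frac12L_{f'}d^2$. By \eqref{key}, \eqref{N} and \eqref{consts},
\[
\inner{G,D}=-\frac{d^2-\norm N^2}{\eta}+\inner{G,N}\le-\frac{d^2}\eta+(L+1)\norm N\le-\frac{d^2}\eta+\frac v3.
\]

\emph{Normal step.} Let $B=Y\tp Y-I_p$. By \eqref{gram}, $\norm B\le\frac38$ and $\norm B\le\frac43(v+d^2)$. By \eqref{normal},
\[
X_{k+1}=Y-\tfrac12YB,\qquad X_{k+1}\tp X_{k+1}-I_p=-\tfrac34B^2+\tfrac14B^3.
\]
Thus $v_{k+1}\le\norm B^2\le\frac12(v+d^2)\le\tau$, which is \eqref{feas}. Since $\norm Y_2\le\frac32$, we also have
\[
F(X_{k+1})-F(Y)\le\tfrac34L\norm B\le L(v+d^2).
\]
Adding the estimate for the tangential step gives \eqref{desc}.
\end{proof}

\subsection{Global convergence}

\begin{theo}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $\{X_k\}$ and $\{Y_k\}$ be generated by SLPG. Then $\{X_k\}$ has an accumulation point, and every accumulation point is a first-order stationary point of \eqref{COS}. Moreover, for all $k\ge0$,
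\begin{equation}\label{rates}
\min_{0\le i\le k}\frac{\norm{Y_i-X_i}}{\eta_i}\le\sqrt{\frac{(6\sqrt p+2)L+1}{(k+1)\tilde\eta}},
\qquad
\min_{0\le i\le k}\norm{X_i\tp X_i-I_p}\le\frac{3\sqrt p+4}{6(k+1)}.
\end{equation}
\end{theo}

\begin{proof}
By induction, Lemma \ref{step} applies at every iteration. In particular $\norm{X_k}^2\le5p/4$ for all $k$, so accumulation points exist and
\begin{equation}\label{gap}
F(X_0)-F(X_{k+1})\le\sqrt{5p}\,L.
\end{equation}
All sums below run over $0\le i\le k$. Summing \eqref{feas} gives $\sum v_i\le2v_0+\sum d_i^2\le\frac12+\sum d_i^2$. We insert this into the sum of \eqref{desc} and obtain
\[
\sum\left(\frac1{\eta_i}-\frac{L_{f'}}2-2L-\frac13\right)d_i^2\le\sqrt{5p}\,L+\frac L2+\frac16.
\]
The bracket is at least $3/(4\eta_i)$, by the second term in the definition of $\tilde\eta$. Therefore $\sum d_i^2/\eta_i\le(3\sqrt p+1)L+\frac12$. Since $\tilde\eta/2\le\eta_i\le1/(6L+6)$, it follows that
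\[
\sum\frac{d_i^2}{\eta_i^2}\le\frac{(6\sqrt p+2)L+1}{\tilde\eta},\qquad
\sum v_i\le\frac12+\frac{3\sqrt p+1}6.
\]
This proves \eqref{rates}, and shows that $D_k/\eta_k\to0$ and $v_k\to0$.

Now let $X_k\to\bar X$ along a subsequence, so that $\bar X\tp\bar X=I_p$ and $Y_k\to\bar X$. The $W_k$ are bounded and the graph of $\partial r$ is closed. Hence $G_k\to\bar G\in\nabla f(\bar X)+\partial r(\bar X)$ along a further subsequence. By \eqref{opt}, $X_k\Lambda_k\to\bar G$, and so
\[
\Lambda_k=(X_k\tp X_k)^{-1}X_k\tp(X_k\Lambda_k)\to\bar X\tp\bar G.
\]
This limit is symmetric. Thus $\bar G=\bar X\Phi(\bar X\tp\bar G)$, as Definition \ref{def:stat} requires.
\end{proof}

\begin{rmk}
The bounds \eqref{rates} imply the first bound in \eqref{printed} for $p\le16$ and the second for $p\le1111$. The dimension enters only through \eqref{gap}. Consequently \eqref{printed} holds for arbitrary $p$ on every run with $\sup_k(F(X_0)-F(X_k))\le4\sqrt5L$. If the norm estimate in \cite{XLY} is repaired and the rest of that argument is kept, the numbers $26$ and $52/3$ become $8(\sqrt{5p}+1)$ and $\frac{16}3(\sqrt{5p}+1)$. The bounds \eqref{rates} are smaller than the repaired ones for every $p$.
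\end{rmk}

\section{Dependence on the Number of Columns}\label{sec:ex}

This section serves only to justify the change from \eqref{printed} to \eqref{rates}. In the example, $p-1$ columns turn slowly and drive the last column around a circle at a fixed speed.

\begin{prop}\label{sharp}
There is an absolute constant $\delta>0$ with the following property. For every $p\ge2$ there are an instance of \eqref{COS} with $n=2p$, $r=0$ and $L_f,L_{f'}\le1$, and a run of SLPG with $c=1$ and $\eta_k\equiv\frac1{36}$, such that Assumptions \ref{A1} and \ref{A2} hold and
\[
d_k\ge\delta,\qquad v_k\ge\delta\qquad\text{for all }0\le k\le\sqrt{p-1}.
\]
\end{prop}

\begin{proof}
Put $\eta=\frac1{36}$ and identify $\mathbb R^2$ with $\mathbb C$. For $0<a\le\frac13$ let
\[
\rho_a=\cos a\,\sqrt{3-2\cos a},\qquad\beta_a=\rho_a^2\tan a/\eta.
\]
Then $1-\rho_a^2=(1-\cos a)^2(1+2\cos a)\in(0,a^4]$ and $\beta_a\le72a$. The gradient of $\arg z$ is $\ii z/|z|^2$. So if $|z|=\rho_a$, a gradient step for $-\beta_a\arg z$ with stepsize $\eta$ leads to $y=z(1+\ii\tan a)$, and $|y|^2=3-2\cos a$. The normal step then gives
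\begin{equation}\label{rot}
y(3-|y|^2)/2=y\cos a=ze^{\ii a}.
\end{equation}

Fix a smooth, compactly supported $\phi:\mathbb C\to\mathbb R$ that equals $\arg z$ on a neighborhood of $K=\{z:\frac12\le|z|\le1,\ |\arg z|\le1\}$. Let $m=p-1$ and $b=a/\sqrt m$. For $X\in\mathbb R^{2p\times p}$ put $z_j=X_{2j-1,j}+\ii X_{2j,j}$, and define
\[
t(X)=\frac1{\sqrt m}\sum_{j=1}^m\phi(z_j),\qquad
f(X)=-\sqrt m\,\beta_b\,t(X)-\beta_a\Big(t(X)+\phi\big(z_pe^{-\ii t(X)}\big)\Big).
\]
The gradient of $t$ and the operator norm of its Hessian are bounded independently of $m$. By the chain rule, the same holds for $\phi(z_pe^{-\ii t})$ on the convex set $\{|z_p|\le2\}$, which contains $\Omega_{1/2}$. Both coefficients $\sqrt m\,\beta_b$ and $\beta_a$ are at most $72a$. We may therefore fix $a$, independently of $p$, so that $L_f,L_{f'}\le1$. Then $\tilde\eta\in[\frac1{36},\frac1{24}]$, and the stepsize $\eta$ is admissible.

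For $0\le k\le\sqrt m+1$, let $X_k$ have the entries
\[
z_1=\dots=z_m=\rho_be^{\ii kb},\qquad z_p=\rho_ae^{\ii ka},
\]
and zeros elsewhere. Its Gram matrix is $\mathrm{diag}(|z_j|^2)$, so $1-\rho_a^2\le v_k\le2a^4\le\frac1{16}=\tau$. For $k\le\sqrt m$ we have $z_1,\dots,z_m\in K$, hence $t(X_k)=ka$ and $z_pe^{-\ii t(X_k)}=\rho_a\in K$. Near $X_k$, with a suitable branch of $\arg z_p$, we thus have
\[
f=-\beta_b\sum_{j=1}^m\arg z_j-\beta_a\arg z_p.
\]
Take $\Lambda_k=0$. Then $D_k=-\eta\nabla f(X_k)$ satisfies $D_k\tp X_k=0$. So this multiplier is exact and \eqref{cond} holds; the inner iteration of \cite{XLY}, started at zero, stays there. By \eqref{rot}, applied to each column, the next iterate is $X_{k+1}$. Also $d_k\ge\rho_a\tan a$. Continue the run with exact multipliers for $k>\sqrt m$, and set $\delta=\min\{1-\rho_a^2,\ \rho_a\tan a\}$.
\end{proof}

Take $k=\lfloor\sqrt{p-1}\rfloor$ in this example, so that $k+1\ge\sqrt p$. Both left-hand sides in \eqref{printed} are at least $\delta$, while both right-hand sides tend to zero as $p\to\infty$. Hence both printed inequalities fail for large $p$. For the same reason, $\sqrt p$ cannot be replaced by $o(\sqrt p)$ in either part of \eqref{rates}.

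\section{Conclusion}
The convergence of SLPG follows from the orthogonal splitting of its step. The stopping rule controls the normal component, and the identity \eqref{key} controls the tangential one. Summing the two resulting inequalities gives stationarity of all accumulation points and the rates of \cite{XLY}, with constants of the correct order in $p$.

\begin{thebibliography}{9}

\bibitem{AP}
P.~Ablin and G.~Peyr\'e.
Fast and accurate optimization on the orthogonal manifold without retraction.
In \emph{Proceedings of AISTATS}, 2022.

\bibitem{CMSZ}
S.~Chen, S.~Ma, A.~M.-C.~So, and T.~Zhang.
Proximal gradient method for nonsmooth optimization over the Stiefel manifold.
\emph{SIAM Journal on Optimization}, 30(1):210--239, 2020.

\bibitem{CHGG}
Z.~Cui, T.~Hu, B.~Gao, and R.~Gu.
Retraction-free nonsmooth optimization on the Stiefel manifold: subgradient and proximal landing methods.
arXiv:2610.30617, 2026.

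\bibitem{GVAA}
B.~Gao, S.~Vary, P.~Ablin, and P.-A.~Absil.
Optimization flows landing on the Stiefel manifold.
\emph{IFAC-PapersOnLine}, 55(30), 2022.

\bibitem{Higham}
N.~J.~Higham.
\emph{Functions of Matrices: Theory and Computation}.
SIAM, 2008.

\bibitem{Rock}
R.~T.~Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{SH}
Y.~Su and W.~Huang.
An inexact Riemannian gradient descent algorithm on the Stiefel manifold with one Newton--Schulz iteration.
arXiv:2608.22774, 2026.

\bibitem{XLY}
N.~Xiao, X.~Liu, and Y.~Yuan.
A penalty-free infeasible approach for a class of nonsmooth optimization problems over the Stiefel manifold.
arXiv:2103.03514, 2021.
Journal version: X.~Liu, N.~Xiao, and Y.~Yuan, \emph{Journal of Scientific Computing}, 2024.

\bibitem{XL}
X.~Xie and Q.~Li.
An infeasible method with feasibility safeguard for nonsmooth composite optimization over manifolds.
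arXiv:2605.24954, 2026.

\end{thebibliography}
\end{document}
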